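# The Logic of Steady Inquiry into Many Questions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evidence may refute the conjunction of an inquirer's answers without refuting any one of them. This paper determines what that predicament, Duhem's problem, costs in retractions. Suppose that each of finitely or countably many questions can be solved with $n$ retractions, and that the inquirer may never hold a refuted theory. A deterministic method can guarantee $nj$ retractions on the $j$-th question, and every optimal guarantee comes from an order of entrenchment. A random method can guarantee $O(n\sqrt j)$ expected retractions on the $j$-th question, for all $j$ at once, and this is optimal up to a constant factor. Both lower bounds arise in a version of Goodman's Riddle of Induction.

## 1. Means-Ends Solutions for Duhem's Problem

Scientists hold views on many questions, and experience tests these views together. As Duhem observed, a failed prediction may show that one of several hypotheses is false without showing which [Duhem 1954]. Something has to be withdrawn, and logic does not say what. The hypothesis that is withdrawn may well be true, in which case it will have to be taken up again.

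Means-ends epistemology judges such choices by how well they serve the aims of inquiry. Duhem's problem need not prevent convergence to the truth [Kelly 2000]. But we may also want convergence to be *steady*, and Schulte has characterized the problems that can be solved with a given number of retractions [Schulte 1999, Theorem 15]. In his framework a method may conjecture any proposition, while retractions are counted relative to a collection of alternative hypotheses. One method can therefore be scored on many questions at once. This suggests a problem that, as far as I know, has not been posed: *if each of several questions can be answered steadily, how steadily can a single unrefuted theory answer them all?*

I solve this problem exactly for deterministic methods. The best guarantees come from ranking the questions and always sacrificing the lower ones. If each question needs $n$ retractions by itself, the $j$-th then needs $nj$. The main result is that randomization reduces this cost to the order of $n\sqrt j$, and no further. The inequality behind this result also removes a logarithmic factor from the best bound I know for a related problem in computer science, online set cover (Section 5.3).

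I first set out the framework.

## 2. Agendas

The basic notions are those of [Schulte 1999]. A **data stream** $\varepsilon$ is an infinite sequence of evidence items, and $\varepsilon|t$ consists of its first $t$ items. A **proposition** is a set of data streams. The proposition $[e]$ contains the streams that extend the finite sequence $e$. Background knowledge is a nonempty proposition $K$, and I consider only evidence consistent with $K$. A **question** is a collection $\mathcal H$ of mutually exclusive propositions that cover $K$.

A **method** $\delta$ assigns to each $e$ a proposition $\delta(e)$, its theory. A theory $T$ **answers** $\mathcal H$ with $H\in\mathcal H$ if $\emptyset\ne T\subseteq H$. A method **retracts** on $\mathcal H$ when it gives an answer at one time and fails to give that answer at the next. It is **reliable** for $\mathcal H$ if on every stream in $K$ it gives the correct answer from some time on. Methods need not be computable.

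**Definition 1.** *Let $\mathbf n=(n_1,n_2,\dots)$ be a finite or infinite sequence of positive integers. An **agenda of type $\mathbf n$** consists of background knowledge $K$ and questions $\mathcal H_1,\mathcal H_2,\dots$, where each $\mathcal H_j$ has a reliable method, its **specialist**, that retracts at most $n_j$ times on every stream in $K$.*

A method is reliable for an agenda if it is reliable for each question. Let $MC_j(\delta,\varepsilon)$ be the number of its retractions on $\mathcal H_j$ along $\varepsilon$.

**Definition 2.** *A method $\delta$ is **tenable** if $\delta(e)\cap K\cap[e]\ne\emptyset$ for all $e$. It **meets the bounds** $\mathbf b=(b_1,b_2,\dots)$ if $MC_j(\delta,\varepsilon)\le b_j$ for all $j$ and all $\varepsilon\in K$.*

Tenability says that one should not hold a theory that has already been falsified. It corresponds to the learning theorist's requirement of consistency [Osherson *et al.* 1986]. A tenable method may suspend judgment, and its theory need not recite all the evidence.

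For a single question, tenability costs nothing (Theorem 4). Without tenability, finitely many questions cost nothing either. The inquirer can adopt the specialists' answers whenever all of them answer and the answers are jointly consistent, and otherwise keep her previous theory. The difficulty lies in meeting both demands.

## 3. Duhemian Riddles of Induction

**3.1. Two Mines.** Two mines have so far yielded green emeralds. Each may at some time turn to yielding blue ones. For each mine we ask whether it ever will. This question can be solved with one retraction: project that the mine stays green until it turns.

Reliability eventually obliges us to project green for both mines, if neither turns. Now a geological survey establishes that one of the two is about to turn. Neither projection is refuted, but their conjunction is. Suppose that we withdraw our answer about the first mine. Then the second may turn, and after a long quiet period we must again project that the first stays green. Now the first may turn as well. So no reliable tenable method meets the bounds $(1,1)$.

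**3.2. Many Mines.** The general Riddle allows any number of mines, each of which may change colour several times.

**Definition 3.** *The **Duhemian Riddle** $\mathcal R(\mathbf n)$ has one mine for each index $j$, and two kinds of evidence item.*

1. *An **observation** is a finite, possibly empty, set of mines: those that have just changed colour.*
2. *A **warning** is a finite nonempty family $\mathcal F$ of nonempty observations. It says that there will be a next observation, and that this observation belongs to $\mathcal F$.*

*Background knowledge says that all warnings come true and that mine $j$ changes colour at most $n_j$ times. Question $j$ asks how often mine $j$ changes colour in all.*

This is an agenda of type $\mathbf n$. The $j$-th specialist conjectures the **present count**, the number of changes observed so far in mine $j$.

## 4. Steady Convergence by Entrenchment

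Here is a natural policy. Rank the questions. Go down the list, accepting the specialists' answers, and stop just before the conjunction conflicts with the evidence. The ranking acts as an order of epistemic entrenchment [Gärdenfors and Makinson 1988], and discarding everything below the point of conflict resembles severe withdrawal [Rott and Pagnucco 1999]. As in a finite injury argument, each question pays for its own retractions and for those of its superiors.

The policy looks wasteful, but no deterministic method offers a better guarantee.

**Theorem 4.** *For every type $\mathbf n$ and all finite bounds $b_j$, the following are equivalent.*

1. *Every agenda of type $\mathbf n$ has a reliable tenable method that meets $\mathbf b$.*
2. *The Riddle $\mathcal R(\mathbf n)$ has such a method.*
3. *$\max_{j\in J}b_j\ge\sum_{j\in J}n_j$ for every finite nonempty set $J$ of questions.*
4. *The questions can be listed as $j_1,j_2,\dots$ so that $b_{j_k}\ge n_{j_1}+\dots+n_{j_k}$ for all $k$.*

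Thus the best common bound for $N$ questions is $n_1+\dots+n_N$. If all $n_j$ equal $n$, the only optimal guarantees are $(n,2n,3n,\dots)$ and its rearrangements. Means-ends analysis vindicates having an order of entrenchment, while leaving the choice of order open.

## 5. Steady Convergence by Chance

In the Riddle, nature profits from knowing which answer we shall withdraw. It may therefore help to decide by lot. In the single-question problems studied in [Kelly and Mayo-Wilson 2010], deterministic Ockham methods remain efficient against random competitors. With many questions, the advantage of chance is unbounded.

**Definition 5.** *A **random method** is a family of methods $\delta_\omega$, indexed by a probability space, such that the events "$\delta_\omega(e)$ answers $\mathcal H_j$ with $H$" are measurable. It is **tenable** if every $\delta_\omega$ is. It is **reliable** if, for each $j$ and each $\varepsilon\in K$, it converges to the correct answer with probability one.*

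The data stream does not depend on $\omega$, and I evaluate a method by $\mathbb E\,MC_j(\delta_\omega,\varepsilon)$. In the methods constructed below, every $\delta_\omega$ is itself reliable.

**5.1. Random Prices.** Averaging the guarantee of Theorem 4 over random rankings of $N$ questions gives $n(N+1)/2$, which is still linear. We do better by putting a random *price* on each answer and withdrawing the cheapest set of answers that removes the conflict. As evidence accumulates, fewer sets will serve, so the cheapest set may change many times. The next lemma limits the total damage.

Give each member $i$ of a finite set of items a weight $w_i>0$, and write $w(S)=\sum_{i\in S}w_i$. Let the price of $i$ be $w_i(1+u_i)$, where the $u_i$ are independent and $\Pr(u_i\le x)=x^2$ for $0\le x\le1$. The price of a set is the sum of the prices of its members.

**Lemma 6.** *Let $\mathcal U_1\supseteq\dots\supseteq\mathcal U_T$ be fixed families of sets of items, and let $G\in\mathcal U_T$. Let $S_t$ be the cheapest member of $\mathcal U_t$, with ties broken in a fixed order. Let $p_i$ be the probability that $i$ belongs to some $S_t$. Then*
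$$\sum_i w_i^2\,p_i^{3/2}\le 18\,w(G)^2 .$$

Minimizing randomly perturbed costs is the idea of "following the perturbed leader" [Kalai and Vempala 2005]. The proof also borrows the thresholds used in the isolation lemma of [Mulmuley *et al.* 1987]. What matters here is that the bound depends neither on the number of items nor on the number of steps.

**5.2. The Square-Root Law.** The lemma governs one episode of conflict. Over many episodes we must keep the burden from falling repeatedly on the same question. The remedy is to raise the weight of a question as it accumulates risk of withdrawal. Entrenchment is then acquired during inquiry rather than fixed in advance.

**Theorem 7.** *Every agenda of type $(n_1,\dots,n_N)$ has a reliable tenable random method that makes at most $14\sqrt{n_1^2+\dots+n_N^2}$ expected retractions on each question, on every stream in $K$.*

For an infinite agenda we want a bound for question $j$ that is unaffected by all the questions after it. The proof of Theorem 7 needs $\sum_j(n_j/b_j)^2$ to be small, and this series diverges when $b_j$ is proportional to $n_j\sqrt j$. Nevertheless such bounds can be met when the $n_j$ are equal. The method sorts the questions into levels, allows a whole level to be withdrawn at a discount, and promotes questions that have borne enough risk.

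**Theorem 8.** *Let all $n_j$ equal $n$. The agenda may be finite or infinite.*

1. *Every agenda of this type has a reliable tenable random method such that, for all $j$ and all $\varepsilon\in K$,*
$$\mathbb E\,MC_j(\delta_\omega,\varepsilon)\le 2^{19}\,n\sqrt j .$$
2. *For every reliable tenable random method for $\mathcal R(\mathbf n)$ and every finite nonempty set $J$ of questions, there are $j\in J$ and $\varepsilon\in K$ such that*
$$\mathbb E\,MC_j(\delta_\omega,\varepsilon)\ge 2^{-8}\,n\sqrt{|J|}.$$

Take any bounds $b_1\le b_2\le\cdots$. Deterministic methods can guarantee them just in case $b_j\ge nj$ for all $j$. Up to a universal constant factor, random methods can guarantee them just in case $b_j\ge n\sqrt j$ for all $j$. I have not tried to optimize the constants.

**5.3. Online Set Cover.** The closest earlier work concerns what is, in present terms, the total cost of a single episode. In *online set cover* [Alon *et al.* 2009] there are $N$ sets, here of unit cost. Elements arrive in a sequence fixed in advance, each with a list of the sets that contain it. An algorithm must cover each element on arrival by buying sets irrevocably. Its competitive ratio is the worst-case ratio of its expected cost to the size $k$ of a smallest cover.

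Korman's algorithm has cost of order $k^2\log(N/k)$ ([Korman 2004]; see [Gupta *et al.* 2021, Section 1.3]). This gives a ratio of $O(\sqrt{N\log N})$ for any number of elements. Recent lower bounds reach $\sqrt N$ to within at most logarithmic factors [Doron-Arad and Naor 2026], [Levin 2026]. I prove the single-episode lower bound that I need, but claim no priority for it. Lemma 6 supplies a matching upper bound.

**Corollary 9.** *With $N$ sets of unit cost and no restriction on the number of elements, the optimal randomized competitive ratio is $\Theta(\sqrt N)$. It is at most $\sqrt{18N}$.*

## 6. Stronger Demands on Inquiry

Belief revision theorists usually require a theory to *entail* the evidence. This can create extra retractions, since the evidence and the retained answers may jointly entail answers that were meant to be suspended. The lower bounds above still apply. So does the advantage of chance, up to logarithmic factors.

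**Proposition 10.** *Every agenda of $N\ge2$ questions of type $(n,\dots,n)$ has a reliable random method with $\emptyset\ne\delta_\omega(e)\subseteq K\cap[e]$ for all $\omega$ and $e$, and with $O\big((n+\log N)\sqrt{N\log N}\big)$ expected retractions on each question.*

Schulte's other standard of efficiency is speed. A reliable method is *data-minimal* if no reliable method dominates it in convergence time. By [Schulte 1999, Theorem 8], this holds just in case, at every $e$, the method gives an answer that it keeps forever along some stream in $K\cap[e]$. Such a method cannot suspend judgment, and for deterministic inquiry this is expensive.

**Proposition 11.** *There is an agenda of $N$ yes-no questions, each having a data-minimal solution with one retraction, on which every tenable method that is reliable and data-minimal for each question can be forced to retract at least $(2^N-1)/N$ times on some question.*

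## 7. Conclusion

Steadiness on separate questions does not carry over to an unrefuted theory that answers them all. For deterministic inquiry the cost grows linearly with the rank of a question, and entrenchment orders give exactly the optimal guarantees. For random inquiry it grows as the square root of the rank. So the freedom that Duhem found in the choice of what to abandon can be put to use: an inquirer who leaves the choice partly to chance can guarantee far fewer retractions, in expectation, than any deterministic rule.

I leave open the exact random guarantees for unequal $n_j$, and whether any logarithmic factor is needed in Proposition 10.

## 8. Proofs

Along a stream $\varepsilon\in K$, the **standing answer** $A_j(t)$ is the last answer, if any, that the $j$-th specialist has given by time $t$. It is replaced by a different answer at most $n_j$ times, and it is eventually correct. I use two observations.

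**(A)** Passing to a stronger nonempty theory is never a retraction. A run of successively weaker nonempty theories, followed by one arbitrary step, contains at most one retraction on each question. This is because weakening can lose an answer but cannot produce a new one.

**(B)** Suppose that a tenable method for the Riddle has just received a warning $\mathcal F$. Then there is an $F\in\mathcal F$ such that the method answers no $j\in F$ with the present count. Indeed, take a stream in $\delta(e)\cap K\cap[e]$ and let $F$ be its next observation.

**Theorem 4.** *Conditions 1–4 are equivalent.*

*Proof.* ($1\Rightarrow2$) Immediate.

($2\Rightarrow3$) Fix $J$ and a reliable tenable method. Call $j\in J$ *live* if mine $j$ has changed fewer than $n_j$ times. While there is a live mine, repeat the following stage.

Present empty observations until the method answers every question in $J$ with the present count. This happens by reliability. Let $W$ be the set of live mines, and issue the warning $\{\{j\}:j\in W\}$. Let $W'$ contain those members of $W$ that the method still answers with the present count. By (B), $W'\ne W$. If $W'\neq\emptyset$, replace $W$ by $W'$ and warn again. Otherwise end the stage with the observation $\{j\}$ for some $j\in W$. This makes all the warnings true.

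In each stage the method retracts on every live question. After $\sum_{j\in J}n_j$ stages, continue with empty observations. The mine that changed last was live in every stage, so its bound is at least that sum.

($3\Rightarrow4$) By condition 3, at most $B$ questions have $b_j\le B$. So we can list the questions by nondecreasing $b_j$. Apply condition 3 to the initial segments of the list.

($4\Rightarrow1$) Relabel so that $j_k=k$. Let $l(t)$ be the largest $l\le t$ such that $A_1(t),\dots,A_l(t)$ exist and are jointly consistent with $K\cap[\varepsilon|t]$. Conjecture $K\cap A_1(t)\cap\dots\cap A_{l(t)}(t)$. This method is tenable.

Fix $j$ and put $\lambda(t)=\min(l(t),j)$. Keeping only the first $\lambda(t)$ answers does not affect whether or how the theory answers question $j$. Divide time into intervals, starting a new one whenever one of $A_1,\dots,A_j$ is replaced by a different answer. At most $n_1+\dots+n_j$ intervals precede the last.

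If $\lambda$ drops to $h$ inside an interval, then the first $h+1$ standing answers are jointly refuted, so $\lambda\le h$ for the rest of that interval. Hence within an interval $\lambda$ never rises after it has dropped. By (A), the interval and the step that leaves it contain at most one retraction on question $j$.

In the last interval, those of the first $j$ standing answers that exist are correct. So $\lambda$ never drops there, and it eventually equals $j$. This gives both reliability and the bound. ■

**Lemma 6.** *Under random prices, $\sum_i w_i^2p_i^{3/2}\le18\,w(G)^2$.*

*Proof.* Put $W=w(G)$ and let $c_t$ be the price of $S_t$. Then $c_1\le\dots\le c_T\le2W$. For $\lambda\ge c_1$, let $S(\lambda)=S_t$ for the last $t$ with $c_t\le\lambda$. For $0\le\lambda<c_1$, let $S(\lambda)=\emptyset$. Let $\ell_i$ be the measure of $\{\lambda\in[0,4W]:i\in S(\lambda)\}$. Weights do not exceed prices, so
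$$\sum_i w_i\ell_i=\int_0^{4W}w(S(\lambda))\,d\lambda\le\int_0^{4W}\min(\lambda,2W)\,d\lambda=6W^2.\tag{1}$$

Fix $i$ with $p_i>0$. Then $w_i\le2W$. Condition on all prices except that of $i$. Call $y\in[0,1]$ *selecting* if $i$ would belong to some $S_t$ were $u_i=y$. Let $\theta$ be the supremum of the selecting values, or $0$ if there are none. The conditional probability $\pi$ that $i$ is ever selected is at most $\theta^2$.

Suppose that $y$ is selecting, with witness $t$, and that the actual value of $u_i$ is below $y$. Lowering $y$ to $u_i$ reduces the price of the witnessing set by $w_i(y-u_i)$ and does not affect sets that omit $i$. So at the actual prices, every member of $\mathcal U_t$ that omits $i$ costs at least $c_t+w_i(y-u_i)$.

Now let $c_t\le\lambda<c_t+w_i(y-u_i)$. Then $\lambda\le4W$. Since the families are nested, $S(\lambda)\in\mathcal U_t$. This set costs at most $\lambda$, so it contains $i$. Taking the supremum over $y$ gives $\ell_i\ge w_i\max(\theta-u_i,0)$.

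The conditional expectation of $\ell_i$ is therefore at least
$$w_i\int_0^\theta x^2\,dx=\frac{w_i\theta^3}{3}\ge\frac{w_i\pi^{3/2}}3 .$$
By Jensen's inequality, $\mathbb E\,\ell_i\ge w_ip_i^{3/2}/3$. Take expectations in (1). ■

**Rounds.** The methods for Theorems 7 and 8 share the following form. In each round $r=0,1,\dots$ a prescribed finite set of questions is *active*, and active questions stay active. Round $r$ begins at the first time $t_r$, later than the start of the previous round, at which the standing answers to its active questions all exist and are jointly consistent with $K\cap[\varepsilon|t_r]$. There is such a time because the specialists converge. Write $A_j^r=A_j(t_r)$.

For $t_r\le t<t_{r+1}$, call a set $S$ of active questions a **release** at $t$ if the answers $A_j^r$, for active $j\notin S$, are jointly consistent with $K\cap[\varepsilon|t]$. The family of releases shrinks during the round. The set
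$$F_r=\{j\text{ active in round }r: A_j^r\ne A_j^{r+1}\}$$
is a release throughout the round, by the definition of $t_{r+1}$. Each $j$ lies in at most $n_j$ of the sets $F_r$.

Before round $0$ the method conjectures $K$. At each time in round $r$ it chooses a release, starting with $\emptyset$, and *suspends* its members for the rest of the round. Its theory is the conjunction of $K\cap[\varepsilon|t_r]$ with the unsuspended answers $A_j^r$. Such a method is tenable.

Count the step into the next round as part of round $r$. By (A), a round contains at most one retraction on question $j$. It contains none if $j$ is active, is not suspended and is not in $F_r$. So if $q_j^r$ is the probability that $j$ is suspended in round $r$, then
$$\mathbb E\,MC_j\le(\text{number of rounds in which }j\text{ is inactive})+n_j+\sum_rq_j^r.\tag{2}$$

The weights used below depend on the sets $F_r$ and the probabilities $q_j^r$ of completed rounds. These are determined by the evidence alone, and not by $\omega$. Hence, on a fixed stream, Lemma 6 applies in every round.

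**Theorem 7.** *A finite agenda can be solved with at most $14\nu$ expected retractions on each question, where $\nu=\sqrt{n_1^2+\dots+n_N^2}$.*

*Proof.* Let all questions be active in all rounds. At the start of round $r$ put
$$a_j=n_j-|\{r'<r:j\in F_{r'}\}|,\qquad \beta_j=13\nu-\sum_{r'<r}q_j^{r'}.$$
The items are the questions with $a_j>0$, with weights $w_j=a_j/\beta_j^2$. Always choose the cheapest release that consists of items. The set $F_r$ is such a release.

I show by induction that all $\beta_j$ stay positive and that $\Phi=\sum_j(a_j/\beta_j)^2\le1/169$. This holds initially. If it holds at the start of round $r$, then $\beta_j\ge13$ for every item, so the $\beta_j$ remain positive. We have $(1-x)^{-2}\le1+3x$ for $0\le x\le1/13$, and $a^2-(a-1)^2\ge a$ for $a\geq1$. So the next value $\Phi'$ satisfies
$$\Phi'\le\Phi+3\sum_{j\text{ an item}}\frac{a_j}{\beta_j}\,w_jq_j^r-w(F_r).$$
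Since $q^2\le q^{3/2}$ for probabilities, Cauchy–Schwarz and Lemma 6 bound the middle term by $3\sqrt{18\Phi}\,w(F_r)\le w(F_r)$. Thus $\Phi'\le\Phi$.

It follows that $\sum_rq_j^r\le13\nu$, and (2) gives the bound. For all large $r$, the answers $A^r_j$ are correct and $F_r=\emptyset$. Then nothing is suspended, so the method is reliable. ■

**Theorem 8, Part 1.** *If all $n_j=n$, then $2^{19}n\sqrt j$ expected retractions on question $j$ suffice, for all $j$ at once.*

*Proof.* Let $m_j$ be the least $m\ge0$ with $j\le4^m$, so that $2^{m_j}<2\sqrt j$. Question $j$ becomes active in round $m_j$, at *level* $m_j$. In each round there are two kinds of item:

1. each active question, with weight $2^{-9m/5}$ if its current level is $m$;
2. for each occupied level $m$, a *block* of weight $2^{-4m/5}$, which stands for all active questions at that level.

Always choose the cheapest set of items that stands for a release. At the end of each round, *promote* question $j$ from its level $m$ to level $m-1$ if the sum of $q_j^r$, over the rounds it has spent at level $m$, has reached $2^{16}n2^m$.

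*Claim. For every $R$, no negative level is occupied in rounds $0,\dots,R$, and at most $2\cdot4^m$ different questions occupy level $m$ in these rounds.*

This is clear for $R=0$. Assume it for $R$, and let $r$ range over $0,\dots,R$. Let $k_{l,r}$ be the number of members of $F_r$ at level $l$ in round $r$, and put $x_{l,r}=\min(1,2^{-l}k_{l,r})$. Each question lies in at most $n$ of the sets $F_r$, so
$$\sum_r x_{l,r}^{4/3}\le\sum_rx_{l,r}\le2n2^l.\tag{3}$$
Cover the members of $F_r$ at each level either individually or by the block, whichever weighs less. The resulting set of items stands for a release throughout round $r$. Its weight is
$$W_r=\sum_{l\ge0}2^{-4l/5}x_{l,r}.$$

Fix $m\ge0$ and put $z_r=2^{4m/5}W_r$. By Lemma 6, the block of level $m$ is chosen in round $r$ with probability at most $(18z_r^2)^{2/3}\le7z_r^{4/3}$. The lemma also gives $\sum p_j^{3/2}\le18\cdot4^mz_r^2$ for the individual items at level $m$. By Hölder's inequality,
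$$\sum p_j\le(2\cdot4^m)^{1/3}(18\cdot4^mz_r^2)^{2/3}\le14\cdot4^mz_r^{4/3}.$$
Let $Q_r$ be the sum of $q_j^r$ over the questions at level $m$. Adding the contributions of the block and the individual items, and using also $Q_r\le2\cdot4^m$, we get
$$Q_r\le28\cdot4^m\min(1,z_r^{4/3}).\tag{4}$$

Write $z_r=z_r'+z_r''$, where $z_r'$ collects the terms with $l\le m$ and $z_r''$ those with $l>m$. Considering which part is larger shows that
$$\min(1,z_r^{4/3})\le2z_r'+(2z_r'')^{4/3}.$$
By (3),
$$\sum_rz_r'\le2n2^m\sum_{d\ge0}2^{-d/5}\le8\cdot2n2^m .$$
By (3) and Minkowski's inequality,
$$\Big(\sum_r(z_r'')^{4/3}\Big)^{3/4}\le\sum_{d\ge1}2^{-4d/5}(2n2^{m+d})^{3/4}=(2n2^m)^{3/4}\sum_{d\ge1}2^{-d/20}\le32\,(2n2^m)^{3/4}.$$
Substituting in (4) gives
$$\sum_rQ_r\le28\cdot4^m\,(16+256)\cdot2n2^m\le2^{14}n8^m .$$

Each promotion from level $m$ accounts for at least $2^{16}n2^m$ of this sum. So at most $4^{m-1}$ questions have been promoted from level $m$ by the end of round $R$. In particular, none has left level $0$. At most $4^m$ questions start at level $m$, and at most $4^m$ have entered it from level $m+1$. This proves the Claim for $R+1$.

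Thus question $j$ visits only levels between $0$ and $m_j$. At level $m$ it accumulates at most $2^{16}n2^m+1$ expected suspensions. By (2),
$$\mathbb E\,MC_j\le m_j+n+\sum_{m=0}^{m_j}(2^{16}n2^m+1)\le2^{19}n\sqrt j .$$

Finally, (3) now holds with $r$ unrestricted, so $x_{l,r}\to0$ for each $l$. Hence $W_r\to0$ by dominated convergence. Every set chosen in round $r$ costs at most $2W_r$, whereas every item that stands for $j$ costs at least $2^{-9m_j/5}$. So from some round on, $j$ is never suspended and $A_j^r$ is correct. The method is reliable. ■

**Theorem 8, Part 2.** *In the Riddle, some question in $J$ can be made to suffer $2^{-8}n\sqrt{|J|}$ expected retractions.*

*Proof.* First I show that for each $s\ge1$ there are sets $F_\sigma$, indexed by $\sigma\in\{0,1\}^{2s}$, with these properties: each consists of $2s$ out of $32s^2$ given points, and any $s$ of them with distinct indices cover at least $s^2$ points.

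Arrange the points in $2s$ columns of size $16s$. Let each $F_\sigma$ pick a point from each column, uniformly and independently. Fix $s$ indices and expose their $2s^2$ picks in turn. Each pick repeats an earlier one with conditional probability at most $1/16$. If fewer than $s^2$ points are covered, at least $s^2+1$ picks are repeats. This has probability at most $2^{2s^2}16^{-s^2-1}<2^{-2s^2}$. There are at most $2^{2s^2}$ choices of indices, so a suitable family exists.

Let $N=|J|\ge64$ and $s=\lfloor\sqrt N/8\rfloor$. Then $s\ge\sqrt N/16$ and $32s^2\le N/2$. I construct a random stream, independent of $\omega$, in $R=\lceil nN/(4s)\rceil$ stages followed by empty observations. Each stage changes $2s$ mines. Before any stage, fewer than $nN/2$ changes have occurred, so more than $N/2$ mines in $J$ can still change. Place the sets $F_\sigma$ on $32s^2$ of these mines, and proceed as follows.

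1. Present empty observations until, with probability at least $1/2$ over $\omega$, the method answers every question in $J$ with the present count. Reliability ensures that such a time comes, and the time does not depend on $\omega$.
2. Choose $\sigma$ uniformly. For $t=0,\dots,2s-1$, issue the warning that lists the sets whose indices agree with $\sigma$ in the first $t$ places.
3. Present the observation $F_\sigma$.

Fix $\omega$ and the earlier stages. By (B), after warning $t$ there is a listed index $\gamma_t$ such that no member of $F_{\gamma_t}$ is answered with the present count. Take the least such index. It depends only on the first $t$ places of $\sigma$, so it differs from $\sigma$ in place $t+1$ with conditional probability $1/2$.

The number of $t$ for which this happens is therefore binomial with parameters $2s$ and $1/2$. It is at least $s$ with probability at least $1/2$. The corresponding $\gamma_t$ are distinct, because they first differ from $\sigma$ in different places. In that event their sets cover at least $s^2$ mines.

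Together with step 1, this shows that each stage causes at least $s^2/4$ expected retractions on questions in $J$. The expected total is at least $Rs^2/4\ge nN\sqrt N/256$. Averaging over streams and over $j\in J$ gives the result.

If $N<64$, fix $j\in J$. Use $n$ stages, each consisting of step 1, the warning $\{\{j\}\}$ and the observation $\{j\}$. These cause at least $n/2\ge2^{-8}n\sqrt N$ expected retractions. ■

**Corollary 9.** *The optimal competitive ratio is $\Theta(\sqrt N)$, and at most $\sqrt{18N}$.*

*Proof.* Apply Lemma 6 with unit weights, letting $\mathcal U_t$ consist of the covers of the first $t$ elements. Buy the members of every $S_t$. The expected cost is $\sum_ip_i\le(N\sum_ip_i^2)^{1/2}\le\sqrt{18N}\,k$.

For the lower bound, take $s=\lfloor\sqrt{N/32}\rfloor$, identify the points of the preceding proof with purchasable sets, and run step 2. Replace each warning $\mathcal F$ by one element for each set $X$ of points that meets all members of $\mathcal F$. That element is covered exactly by the members of $X$. A purchase covers all these elements just in case it includes a member of $\mathcal F$, since otherwise its complement is such an $X$. The same argument now gives expected cost at least $s^2/2$, while $F_\sigma$ is a cover of size $2s$. ■

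**Proposition 10.** *If theories must entail the evidence, $O((n+\log N)\sqrt{N\log N})$ expected retractions on each question suffice.*

*Proof.* I combine Korman's idea of sampling a surviving cover with multiplicative weights [Littlestone and Warmuth 1994]. Put $L=\ln(N+1)$, $\kappa=\sqrt{N/L}$ and $\rho=\sqrt{NL}$. Use rounds with all questions active, and conjecture $K\cap[\varepsilon|t]$ before round $0$. Maintain numbers $v_j$, initially $1$. Put $\pi_j=v_j/\sum_iv_i$ and $w_j=1+N\pi_j$, so that the total weight is $2N$.

In round $r$, list sets of questions as follows. First comes $\emptyset$. Next come the nonempty sets of weight at most $\kappa$, in classes $2^{d-1}<w(S)\le2^d$ for $d=0,1,\dots$, each class in uniformly random order. Last comes the whole agenda. At time $t$ use the first release $S$ on the list, and conjecture $K\cap[\varepsilon|t]\cap\bigcap_{j\notin S}A_j^r$. This is reliable because eventually $F_r=\emptyset$.

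While $S$ is unchanged, the theory only grows stronger. Passing from $S$ to $S'$ causes retractions only on $S\cup S'$, and passing to the next round only on $S\cup F_r$. Let $q_j$ be the expected number of sets used in the round that contain $j$. The round causes at most $2q_j$ expected retractions on $j$, plus one if $j\in F_r$.

Class $d$ has at most $(N+1)^{2^d}$ members. Rank them by how long they remain releases, longest first. The $i$-th can be used only if it is listed before the preceding $i-1$, which has probability $1/i$. So the expected number used from class $d$ is at most $1+2^dL\le2^{d+1}L$. Only classes with $2^d<2h$ are used, where $h=\min(w(F_r),\kappa)$. The whole agenda is used only if $w(F_r)>\kappa$. Hence $q_j\le8\rho+1\le13\rho$, and
$$\sum_jw_jq_j\le\tfrac{32}{3}h^2L+2Nw(F_r)/\kappa\le13\rho\,w(F_r).$$
So the numbers $y_j^r=q_j/(13\rho)$ lie in $[0,1]$ and satisfy $\sum_j\pi_jy_j^r\le\pi(F_r)+|F_r|/N$.

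After the round, multiply $v_j$ by $1+y_j^r/2$ if $j\notin F_r$, and by $1/2+y_j^r/2$ if $j\in F_r$. This multiplies $\sum_jv_j$ by at most $1+|F_r|/(2N)$. Since $\sum_r|F_r|\le nN$, after any number of rounds we have
$$2^{-n}\exp\Big(\tfrac13\sum_ry_j^r\Big)\le v_j\le Ne^{n/2}.$$
Therefore $\sum_ry_j^r\le3(\ln N+2n)$, and $\mathbb E\,MC_j\le n+78\rho(\ln N+2n)$. ■

**Proposition 11.** *Data-minimal tenable inquiry may require $(2^N-1)/N$ retractions on some question.*

*Proof.* Let the first $2^N-1$ evidence items strike out distinct members of $\{0,1\}^N$, and let all later items be blank. Question $j$ asks for the $j$-th bit of the survivor. Conjecturing $0$ until that answer is refuted, and then $1$, is reliable with one retraction. It is data-minimal by Schulte's criterion.

By the same criterion, a tenable method that is reliable and data-minimal for each question always gives answers that form a vector not yet struck out. Strike out that vector, $2^N-1$ times in succession. Each time, the method retracts on at least one of the $N$ questions. ■
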